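# On a Short Proof of the Oracle Property for Penalized Outcome Weighted Learning with Nonnegative Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized outcome weighted learning estimates a sparse linear treatment rule by minimizing a weighted hinge loss plus a SCAD penalty. Song et al. (2015) state that, in fixed dimension, the estimator is root-$n$ consistent, selects the right variables and is asymptotically normal. We give a short, self-contained proof that needs no uniform approximation of the objective or the score. It covers every local minimizer and the one-step estimator. The statement as printed needs repair. We correct its covariance formula and assume nonnegative rewards, a square-integrable score, and continuous densities that are positive on part of each margin. For selection and normality we also assume that the Hessian is continuous at the true parameter. An example shows that this continuity does not follow from the original conditions and that normality can fail without it.

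**Keywords:** Minty's argument; Oracle property; Personalized medicine; Support vector machine

## 1. Introduction

An individualized treatment rule chooses a treatment from a patient's covariates, of which only a few may matter. Outcome weighted learning (OWL; Zhao et al., 2012) estimates such a rule by a weighted support vector machine (SVM). Song et al. (2015) added the SCAD penalty of Fan & Li (2001) and called the method penalized outcome weighted learning (POWL). Their main result is the oracle property: null coefficients are estimated as exactly zero, and the others have the limit law they would have if the support were known.

Their author manuscript contains no proofs, and the closest arguments concern the unweighted SVM. Koo et al. (2008) obtained its Bahadur representation, and Park et al. (2012) established the oracle property under SCAD. The standard tool for such losses is the convexity lemma, which turns a pointwise quadratic approximation into a uniform one (Pollard, 1991; Hjort & Pollard, 1993; Brunel, 2025). Chang et al. (2026) treat the SVM with a bracketing maximal inequality instead.

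A uniform approximation leaves several steps still to do. In the scheme of Fan & Li (2001), one constructs a root-$n$ consistent local minimizer, proves sparsity, and then studies the restricted problem. Exact zeros require control of the slope of the loss at a random point, because a small error in its value does not exclude tiny coefficients. The global minimizer needs a separate consistency argument.

In this paper, we work with tangent planes and expand the score only at nonrandom points. The tangent planes at the corners of a small cube give both the rate and the slope bound. A single inequality, (12) below, then gives sparsity for one choice of test point and normality for another. The convexity lemma, argmin theorems and empirical process bounds all drop out. From probability we use only Chebyshev's inequality, the central limit theorem and basic facts on weak convergence.

The ingredients have precedents. Locating an estimator through a monotone score goes back at least to Huber (1964); see Ritov (1987) for several dimensions. Our last step is Minty's argument from monotone operator theory (Minty, 1962). The linear majorization of the penalty is due to Zou & Li (2008) and also underlies Fan et al. (2014). Guarantees for all local optima appear, under restricted strong convexity, in Loh & Wainwright (2015). Our contribution is to combine these ideas into a short proof for POWL.

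Section 2 describes the method. Section 3 states the results and lists the repairs to the printed version. Section 4 contains the proofs, Section 5 gives two counterexamples, and Section 6 discusses the scope of the argument.

## 2. Method

### 2.1. Outcome-Weighted Learning (OWL)

We observe $n$ independent copies of $(A,X,R)$. The treatment $A\in\{-1,1\}$ has $P(A=1)=\pi\in(0,1)$, the covariate vector $X$ lies in $\mathbb R^p$ with $p$ fixed, and $R$ is the reward. Let $f(x,r)$ and $g(x,r)$ be the densities of $(X,R)$ given $A=1$ and $A=-1$, and let $f(x)$ and $g(x)$ be their integrals over $r$. Put

$$\tilde X=(1,X')',\qquad Z=A\tilde X,\qquad W=\frac{R}{A\pi+(1-A)/2}.$$

For $\beta=(\beta_0,\dots,\beta_p)'$, the empirical and population OWL risks are

$$L_n(\beta)=\frac1n\sum_{i=1}^nW_i(1-Z_i'\beta)_+,\qquad Q(\beta)=E\{W(1-Z'\beta)_+\}.$$

As in Song et al. (2015), the target $\beta^0$ is a minimizer of $Q$, assumed to exist. We order the covariates so that its nonzero slopes are $\beta^0_1,\dots,\beta^0_s$. Throughout, $\|\cdot\|$ is the $\ell_1$ norm, and "w.h.p." means with probability tending to one.

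### 2.2. Penalized Outcome-Weighted Learning (POWL)

The POWL objective is

$$Q_n(\beta)=L_n(\beta)+\sum_{j=1}^pp_{\lambda_n}(|\beta_j|),\qquad p_\lambda'(\theta)=\min\Big\{\lambda,\frac{(a\lambda-\theta)_+}{a-1}\Big\},$$

where $p_\lambda(0)=0$ and $a>2$. The penalty is concave on $[0,\infty)$. Its derivative equals $\lambda$ on $[0,\lambda]$ and vanishes beyond $a\lambda$.

Let $\hat\beta$ be any random vector that is w.h.p. a local minimizer of $Q_n$. This includes a global minimizer, which exists w.h.p. by Lemma 2(a) below. Put $w_j=p'_{\lambda_n}(|\hat\beta_j|)\in[0,\lambda_n]$. For $b$ near $\hat\beta$, concavity gives

$$0\le Q_n(b)-Q_n(\hat\beta)\le L_n(b)-L_n(\hat\beta)+\sum_{j=1}^pw_j(|b_j|-|\hat\beta_j|).$$

When $R\ge0$, the right side is convex in $b$, so its local minimum at $\hat\beta$ is global. Hence

$$L_n(\hat\beta)-L_n(b)\le\sum_{j=1}^pw_j(|b_j|-|\hat\beta_j|)\qquad\text{for all }b.\tag{1}$$

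The one-step estimator satisfies (1) by definition, with the weights $w_j$ computed from an initial estimator.

## 3. Theoretical Results

Let $\psi(\beta)=-WZ\,1(Z'\beta\le1)$. Write $S(\beta)$ for its expectation and $S_n(\beta)$ for its sample mean. Define

$$H(\beta)=E\{W\delta(1-Z'\beta)\tilde X\tilde X'\},\qquad G(\beta)=E\{W^2\,1(Z'\beta\le1)\tilde X\tilde X'\}.\tag{2}$$

The Dirac function $\delta$ has its usual meaning, which we spell out. Let $m_1(x)=\int rf(x,r)\,dr$ and $m_{-1}(x)=\int rg(x,r)\,dr$. Suppose $\beta_k\ne0$ for some $k\ge1$. For $\alpha=\pm1$ and $y\in\mathbb R^{p-1}$, let $x_\alpha(y,\beta)$ be the point of the hyperplane $\tilde x'\beta=\alpha$ whose coordinates other than the $k$th are $y$. Then

$$H(\beta)=\frac1{|\beta_k|}\sum_{\alpha=\pm1}\int\tilde x\tilde x'\,m_\alpha(x)\Big|_{x=x_\alpha(y,\beta)}\,dy,\tag{3}$$

with no integration when $p=1$.

We use the following conditions, keeping the labels A1 and A4 of Song et al. (2015).

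- **A0** $R\ge0$.
- **A1** The densities $f(x,r)$ and $g(x,r)$ are continuous, and $E\|R\tilde X\|^2<\infty$.
- **A4** We have $s\ge1$, and the margins $\{x:\tilde x'\beta^0=\pm1\}$ contain nondegenerate $(p-1)$-dimensional rectangles $D^\pm$ with $f(x)>0$ on $D^+$ and $g(x)>0$ on $D^-$. When $p=1$, these are points.
- **A5** $H$ is finite near $\beta^0$ and continuous at $\beta^0$.

We do not need their A2, that $f(x)$ and $g(x)$ are bounded below on a common ball. Nor do we need their A3, that $E(X_jR\mid A=1)\ne E(X_jR\mid A=-1)$ for some $j$.

The printed oracle theorem is not correct as it stands. Our version differs from it in five respects.

1. The printed $H$ and $G$ contain an extra factor $A$, and the printed $G$ has $W$ in place of $W^2$. With those formulas, doubling $R$ would halve the limiting covariance, whereas Theorem 2 shows that it is unchanged. The matrices in (2) are the Hessian and the second moment of the score.
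2. We read "finite second moments" in A1 as applying to $R\tilde X$. This is equivalent to $G(\beta)$ being finite for all $\beta$, as the choice $\beta=0$ shows.
3. The printed A4 introduces the rectangles but requires nothing of the densities on them. We restore positivity from the corresponding condition of Koo et al. (2008).
4. Condition A0 is the convention of Zhao et al. (2012), which Song et al. leave unstated. Example 1 shows that it cannot simply be dropped.
5. Song et al. rely on A1 and A4 for continuity of $H$ near $\beta^0$. Example 2 shows that these do not suffice, so we state A5 separately.

Condition A5 does follow from A1 and A4 when $(X,R)$ is bounded, since the $m_\alpha$ are then continuous with compact support. More generally, it holds if the $m_\alpha$ are continuous and $O(\|x\|^{-p-2})$. In that case the integrand in (3) is dominated by a multiple of the integrable function $(1+\|y\|)^{-p}$.

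**Theorem 1.** *Assume A0, A1 and A4, and let $\lambda_n\to0$ with $\sqrt n\lambda_n\to\infty$. Then $\|\hat\beta-\beta^0\|=O_p(n^{-1/2})$.*

Split each vector $\beta$ into $\beta_{(1)}=(\beta_0,\dots,\beta_s)'$ and $\beta_{(2)}=(\beta_{s+1},\dots,\beta_p)'$. Write $H=H(\beta^0)$ and $G=G(\beta^0)$, and let $H_{11}$ and $G_{11}$ be their leading blocks of order $s+1$.

**Theorem 2.** *Under the conditions of Theorem 1 and A5, $P(\hat\beta_{(2)}=0)\to1$ and*

$$\sqrt n\,(\hat\beta_{(1)}-\beta^0_{(1)})\to_dN\big(0,\,H_{11}^{-1}G_{11}H_{11}^{-1}\big).$$

## 4. Proofs

Conditions A0, A1 and A4 are in force throughout this section. Since $W\ge0$, the loss lies above its tangent planes:

$$L_n(\beta)\ge L_n(b)+S_n(b)'(\beta-b)\qquad\text{for all }\beta,b.\tag{4}$$

Since $X$ has a density and $s\ge1$, we have $P(Z'\beta^0=1)=0$. The loss is therefore almost surely differentiable at $\beta^0$, and its Lipschitz constant $W\|Z\|$ is integrable. Dominated convergence gives $S(\beta^0)=\nabla Q(\beta^0)=0$, so

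$$\sqrt n\,S_n(\beta^0)\to_dN(0,G).\tag{5}$$

### 4.1. The score at a nonrandom point

**Lemma 1.** *Under A5, $H$ is positive definite, and for every nonrandom sequence $h_n\to0$,*

$$S_n(\beta^0+h_n)-S_n(\beta^0)=Hh_n+o(\|h_n\|)+o_p(n^{-1/2}).\tag{6}$$

*Proof.* By A0 and A4, $m_{\pm1}$ is nonnegative everywhere and positive on $D^\pm$. If $v'Hv=0$, then by (3) the affine function $x\mapsto\tilde x'v$ vanishes almost everywhere on both rectangles. It therefore vanishes on two distinct parallel hyperplanes, so $v=0$.

Next we differentiate

$$S(\beta)=-\sum_{\alpha=\pm1}\alpha\int\tilde x\,m_\alpha(x)\,1(\alpha\tilde x'\beta\le1)\,dx.$$

Changing the sign of a covariate if necessary, take $k\ge1$ with $\beta_k^0>0$. For small $h$ and $t\in[0,1]$, put $\beta(t)=\beta^0+th$. Fix $\alpha$ and $y$, and let $\tau(t)$ be the $k$th coordinate of $x_\alpha(y,\beta(t))$. As a ratio of affine functions, $\tau$ is monotone. Differentiating $\tilde x'\beta(t)=\alpha$ gives $d\tau/dt=-\tilde x'h/\beta_k(t)$. For almost every $y$, the contribution of $(\alpha,y)$ to $S(\beta^0+h)-S(\beta^0)$ is thus

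$$-\int_{\tau(0)}^{\tau(1)}\tilde x\,m_\alpha(x)\,dx_k=\int_0^1\frac{\tilde x\tilde x'h\;m_\alpha(x)}{\beta_k(t)}\Big|_{x=x_\alpha(y,\beta(t))}\,dt.$$

Integrate over $y$ and sum over $\alpha$. Fubini's theorem applies because the trace of $H(\beta)$ is bounded near $\beta^0$. By A5,

$$S(\beta^0+h)-S(\beta^0)=\int_0^1H(\beta^0+th)\,h\,dt=Hh+o(\|h\|).\tag{7}$$

This gives the mean of the left side of (6). Each of its coordinates has variance at most $n^{-1}E\|\psi(\beta^0+h_n)-\psi(\beta^0)\|^2$, which is $o(n^{-1})$ by dominated convergence. Chebyshev's inequality finishes the proof. ∎

### 4.2. The corners of a cube

Call a nonrandom sequence $t_n>0$ *admissible* if $t_n\to0$ and $\sqrt n\,t_n\to\infty$. At such a scale, sampling error in the score is negligible.

**Lemma 2.** *There are constants $c,C>0$ such that, for each admissible sequence, the following hold w.h.p.*

*(a) $L_n(\beta^0+u)-L_n(\beta^0)\ge c\,t_n\|u\|-Ct_n^2$ for all $u\in\mathbb R^{p+1}$.*

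*(b) Under A5, $\|S_n(\beta^0+u)\|\le Ct_n$ for all $\|u\|\le t_n/2$.*

*Proof.* First assume A5. For each of the finitely many $v\in\{-1,1\}^{p+1}$, put $b_v=\beta^0+t_nv$. By (5) and (6),

$$S_n(\beta^0)=o_p(t_n),\qquad\Delta_v:=S_n(b_v)-S_n(\beta^0)=t_n\{Hv+o_p(1)\}.\tag{8}$$

Choose $c>0$ with $\|Hu\|\ge3c\|u\|$ for all $u$, and choose $C>3\max_v\|Hv\|$.

(a) Given $u$, pick the corner $v$ with $v'Hu=\|Hu\|$. Apply (4) from $\beta^0$ to $b_v$ and then from $b_v$ to $\beta^0+u$. W.h.p., for all $u$ at once,

$$L_n(\beta^0+u)-L_n(\beta^0)-S_n(\beta^0)'u\ \ge\ \Delta_v'(u-t_nv)\ \ge\ 2c\,t_n\|u\|-Ct_n^2.\tag{9}$$

Since $\|S_n(\beta^0)\|\le c\,t_n$ w.h.p., (a) follows.

(b) Let $z=S_n(\beta^0+u)$, and pick the corner $v$ with $v'z=\|z\|$. Adding (4) to the same inequality with the two points exchanged gives $\{S_n(b_v)-z\}'(t_nv-u)\ge0$. Hence

$$\tfrac12t_n\|z\|\le z'(t_nv-u)\le S_n(b_v)'(t_nv-u)\le\tfrac32t_n\|S_n(b_v)\|.$$

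By (8), $3\max_v\|S_n(b_v)\|\le Ct_n$ w.h.p., which proves (b).

It remains to remove A5 from (a), a step that Theorem 2 does not need. Each observation contributes $W_i$ times a nonnegative number to the left side of (9). That side therefore cannot increase if $W$ is replaced by $W\min\{1,(K-\|X\|-|R|)_+\}$. The new functions $m_{\pm1}$ are continuous with compact support, so the new Hessian satisfies A5. For a large fixed $K$, they are positive on subrectangles of $D^\pm$. Neither Lemma 1 nor (9) used the optimality of $\beta^0$, so both hold for the new weights. The outer inequality of (9) then holds for the original weights, with new constants, and (5) again gives (a). ∎

### 4.3. Proof of Theorem 1

Let $\hat u=\hat\beta-\beta^0$. Taking $b=\beta^0$ in (1) and using Lemma 2(a), we have for every admissible sequence, w.h.p.,

$$c\,t_n\|\hat u\|\le Ct_n^2+\sum_{j=1}^sw_j|\beta_j^0|.\tag{10}$$

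The sum is at most $\lambda_n\|\beta^0\|$, so the choice $t_n=\sqrt{\lambda_n}$ gives $\hat u\to_p0$. Thus w.h.p. $|\hat\beta_j|>a\lambda_n$ and $w_j=0$ for $1\le j\le s$. The sum in (10) then vanishes, and

$$P\{\|\hat u\|>(C/c)\,t_n\}\to0\qquad\text{for every admissible sequence.}\tag{11}$$

This forces $\sqrt n\,\hat u$ to be tight. Otherwise there would be $\eta>0$ and increasing integers $n_k\ge k^4$ with $P\{\sqrt n\|\hat u\|>(C/c)k\}>\eta$ at $n=n_k$. The admissible sequence $t_n=k/\sqrt n$ for $n_k\le n<n_{k+1}$ would contradict (11). ∎

### 4.4. Proof of Theorem 2

By Theorem 1, $\hat u=o_p(\lambda_n)$. So w.h.p. $w_j=0$ for $1\le j\le s$ and $w_j=\lambda_n$ for $j>s$. On this event, (1) and (4) give

$$S_n(b)'(\hat\beta-b)+\lambda_n\|\hat\beta_{(2)}\|\le0\qquad\text{for all }b\text{ with }b_{(2)}=0.\tag{12}$$

*Sparsity.* Take $b_{(1)}=\hat\beta_{(1)}$, so that $\|b-\beta^0\|=o_p(\lambda_n)$. Lemma 2(b) with $t_n=\lambda_n/(2C)$ gives $\|S_n(b)\|\le\lambda_n/2$ w.h.p. Then (12) yields $\tfrac12\lambda_n\|\hat\beta_{(2)}\|\le0$, so $\hat\beta_{(2)}=0$ w.h.p.

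*Normality.* Put $U_n=\sqrt n\,\hat u_{(1)}$ and $\xi_n=\sqrt n\,S_n(\beta^0)_{(1)}$. Fix $v\in\mathbb R^{s+1}$ and take $b_{(1)}=\beta^0_{(1)}+v/\sqrt n$. Multiplying (12) by $n$ and using sparsity and (6), we get, w.h.p.,

$$\{\xi_n+H_{11}v+o_p(1)\}'(U_n-v)\le0.$$

The pair $(\xi_n,U_n)$ is tight, so every subsequence has a further subsequence converging in law to some $(\xi,U)$. By Slutsky's lemma and the portmanteau theorem,

$$(\xi+H_{11}v)'(U-v)\le0\quad\text{almost surely.}\tag{13}$$

Outside a single null set, (13) holds for all rational $v$, and hence for all $v$ by continuity. Put $v=U-\varepsilon z$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. This gives $(\xi+H_{11}U)'z\le0$ for every $z$, so $\xi+H_{11}U=0$. As the subsequence was arbitrary,

$$U_n=-H_{11}^{-1}\xi_n+o_p(1),$$

and (5) completes the proof. ∎

**Remark.** Both theorems also hold for the one-step estimator with a root-$n$ consistent start. Its weights are then w.h.p. $0$ for $j\le s$ and $\lambda_n$ for $j>s$, and this fact and (1) are all that (11) and (12) require. Unpenalized OWL is such a start, because it satisfies (1) with all weights zero and hence satisfies (11).

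## 5. Counterexamples

In both examples, $p=1$, $\pi=1/2$ and $X=AY$, where $(Y,R)$ has density $f(y,r)$ and is independent of $A$. Let $\phi$ be the standard normal density. We will have

$$m(y):=\int rf(y,r)\,dr\ \propto\ q(y)\phi(y-\mu),$$

with $q$ positive almost everywhere and of polynomial growth.

Choose $\mu$ so that $\int_{-\infty}^1y\,m(y)\,dy=0$. This is possible because $\int_{-\infty}^1ye^{\mu y}q(y)\phi(y)\,dy$ is continuous in $\mu$ and tends to $\pm\infty$ as $\mu\to\pm\infty$. Then $Q$ is convex and its gradient vanishes at $\beta^0=(0,1)'$, which is therefore a minimizer.

In both examples $Y$ has a positive continuous density, which gives A2 and A4. Condition A3 holds because $E(XR\mid A=\pm1)=\pm\int_1^\infty y\,m(y)\,dy\ne0$.

**Example 1 (signed rewards).** Let $f(y,r)=\phi(y-\mu)\,\phi(r-(y-1)^2)$, so that $q(y)=(y-1)^2$. Conditions A1–A5 hold. However, $m(1)=0$ gives $H(\beta^0)=0$, so the covariance in Theorem 2 is undefined.

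**Example 2 (discontinuous Hessian).** Let $\kappa$ be a continuous probability density supported on $[1,2]$, put $e(y)=\sqrt{(y-1)_+}$, and let

$$f(y,r)\ \propto\ \phi(y-\mu)\big\{\kappa(r)+e(y)^2\kappa(e(y)r)\big\}.$$

This density is continuous. For $y>1$, the second term in braces contributes a multiple of $(y-1)^{-1/2}$ to the second moment in $r$, and this singularity is integrable. Hence A0–A4 hold. Here $q(y)=1+1(y>1)$, so $H(\beta^0)=2m(1)I$ is finite and positive definite, but A5 fails.

Put $z_\alpha=(\alpha,1)'$ and $\rho(t)=\min(t,2t)$. At $\beta^0+h$, the margin for $A=\alpha$ lies at $y=\tau_\alpha=1-z_\alpha'h/(1+h_1)$. Therefore

$$S(\beta^0+h)=-\sum_\alpha\int_1^{\tau_\alpha}(\alpha,y)'m(y)\,dy=F(h)+o(\|h\|),\qquad F(h)=m(1)\sum_\alpha z_\alpha\,\rho(z_\alpha'h).$$

So (6) holds with $F(h_n)$ in place of $Hh_n$. Theorem 1 applies, and there are no null slopes. Since $F$ is continuous and positively homogeneous, the normality step of Section 4.4 goes through with $F(v)$ in place of $H_{11}v$. It gives $\xi+F(U)=0$ for every subsequential limit.

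Because $z_1'z_{-1}=0$, it follows that $z_1'U=\max(N,N/2)$, where $N=-z_1'\xi/\{2m(1)\}$ is a nondegenerate centered normal variable. This law has median zero and positive mean. Hence $\sqrt n(\hat\beta-\beta^0)$ is not asymptotically normal with any covariance matrix.

## 6. Discussion

We have proved the corrected oracle property of POWL from the tangent inequality and a pointwise expansion of the score. Under A5, the hinge loss enters only through (4), (5) and Lemma 1, so the same proof applies to any convex loss with those properties. Nonconvexity of the penalty causes no extra work, because every local minimizer satisfies (1).

Two restrictions are essential to this argument. The dimension is fixed, since we take a maximum over $2^{p+1}$ corners and pass to weak limits. The rewards are nonnegative, since (4) fails otherwise. We make no claim for growing dimension or for signed rewards, where Example 1 shows that further assumptions would be needed.
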